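# The optimal efficacy of weak zero-bit watermarks under smooth memoryless attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furon's fundamental equation describes the best zero-bit watermarking schemes among those obeying the Pitman–Noether theorem. This article removes that restriction. The host is i.i.d., and a known memoryless attack acts under both hypotheses. The attack is smooth in the watermark, and the maximal correlation between a host sample and its attacked version is below one. For watermarks of vanishing peak amplitude and growing energy, we determine the exact trade-off between the two error exponents per unit energy, over all embedders and detectors, when the false alarm exponent is positive. It is governed by one number $\eta^\star$, the supremum of Furon's quotient with the variance of the detection function replaced by its conditional variance given the host. An explicit linear-time scheme approaches the bound. The best Pitman efficacy lies between $\eta^\star/e$ and $\eta^\star$, and the constant $e$ is sharp.

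## I. Introduction

A zero-bit watermark carries no message: the detector only decides whether it is present. Furon [1] treated this as the detection of a weak signal which may depend on the host. His main result [1, Prop. 1] concerns schemes satisfying the conditions of the Pitman–Noether theorem, without attack. Such a scheme is optimal for a given efficacy $\eta$ when the watermark is proportional to the gradient of the detection function $t$, and
$$\eta\,t+\operatorname{div}(p_S\nabla t)/p_S=0, \tag{1}$$
where $p_S$ is the host density. Two families of solutions are then shown to persist under particular attacks [1, Props. 3 and 4].

We ask how efficient an arbitrary scheme can be under attack. Let $S$ be a host sample, $R$ its attacked version, and $Tt(s)=\mathrm E[t(R)\mid S=s]$. For additive embedding and under the conditions of Sect. II, the answer is
$$\eta^\star=\sup_t\frac{\mathrm E|\nabla Tt(S)|^2}{\mathrm E\operatorname{Var}(t(R)\mid S)} .$$
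A weak watermark of energy $D\to\infty$ can have false alarm probability $e^{-a^2D/2}$ and miss probability $e^{-b^2D/2}$, with $a,b>0$, if $a+b<\sqrt{\eta^\star}$. It cannot if $a+b>\sqrt{\eta^\star}$.

### A. Motivations from applications

Copy and copyright protection require very rare false alarms, and imperceptibility requires a small change in every sample. Neither requires an asymptotically normal test statistic. Giving up the Pitman–Noether conditions turns out to divide the necessary energy by a factor which can approach $e$, about 4.3 dB. Real hosts and attacks are also seldom Gaussian, which calls for a limit valid for general distributions.

### B. Motivations from the theory

T. Liu and Moulin [3] studied the error exponents of spread spectrum and quantization schemes. Merhav and Sabbag [4], then Comesaña, Merhav and Barni [5], found optimal schemes when the detector uses prescribed statistics. Furon [6], [7] compared several schemes with bounds inspired by Costa [2] in the Gaussian model. A spectral choice of embedding and detection functions appears in recent work on speech tokens [8]. These works restrict the schemes, or the distributions, or both.

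On the decoding side, Gel'fand and Pinsker [9] found the capacity with side information. The host costs nothing under Gaussian noise [2], [11], but may be costly under other noises [12]. Upper and lower bounds on error exponents are given in [13] and [14].

The closest work is that of T. Liu and Viswanath [10]. Their opportunistic pulse position modulation attains the capacity and reliability function of the wideband Gaussian dirty paper channel, and extends to the capacity per unit cost of Gel'fand–Pinsker channels. We borrow their idea of marking the segment where the host is already most favourable. The value of $\eta^\star$ in the all-Gaussian case is essentially contained in their work. To our knowledge, the general formula for $\eta^\star$ and the matching converse along the trade-off curve are new.

## II. Setting and notation

### A. Embedding side

The host $\mathbf S=(S_1,\dots,S_n)$ is i.i.d. with law $P$. A sample may be a block of $p$ features. The embedder and the detector share a key $R_0$, independent of $\mathbf S$. The watermark $\mathbf X=(X_1,\dots,X_n)$, with $X_i\in\mathbb R^p$, is any measurable function of $(R_0,\mathbf S)$. All spaces are standard Borel.

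A sequence of schemes is **weak**, with energies $D_n\to\infty$, if
$$\mathrm E\|\mathbf X\|^2\le D_n,\qquad \max_i|X_i|\to0\ \text{in probability}.$$
In the notation of [1], $\mathbf X=\theta\mathbf w$ and $D_n=n\theta^2$.

### B. Attack and detection side

A sample $s$ carrying the watermark $x$ is received with law $K_{s,x}$, for instance the law of $s+x+Z$. The attack acts independently on the samples. Write $K_s=K_{s,0}$ and $Q=\int K_s\,P(ds)$.

Under $\mathcal H_0$, the received samples $R_1,\dots,R_n$ are i.i.d. with law $Q$ and independent of the key. Under $\mathcal H_1$, $R_i$ is drawn from $K_{S_i,X_i}$. The attack thus acts under both hypotheses, as in [1, Sect. VI-B]. The detector declares a mark when $(R_0,\dots,R_n)$ lies in a measurable set $\mathcal A$. Its false alarm and miss probabilities are $P_{fa}$ and $P_m$.

### C. Two conditions

A generic pair $(S,R)$ has law $P(ds)K_s(dr)$. Put
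$$Tt(s)=\mathrm E[t(R)\mid S=s],\qquad T^*f(r)=\mathrm E[f(S)\mid R=r].$$
Let $\|\cdot\|_{k,s}$ be the norm of $L^k(K_s)$, and let $\langle z\rangle=\max(z,1/z)-1$ for $z>0$.

**(C1) Smoothness.** For all $x$ in a neighbourhood of $0$, $K_{s,x}$ has a positive, jointly measurable density $L_{s,x}$ with respect to $K_s$. There is a score $\zeta(s,r)\in\mathbb R^p$ such that, uniformly in $s$ as $x\to0$,
$$\|L_{s,x}-1-x^T\zeta\|_{2,s}=o(|x|),\qquad \|\langle L_{s,x}\rangle\|_{3,s}=O(|x|).$$

**(C2) Maximal correlation below one.** For some $\rho<1$ and all $t\in L^2(Q)$,
$$\operatorname{Var}Tt(S)\le\rho^2\operatorname{Var}t(R).$$

Sect. V verifies them for large classes of models. Condition (C1) gives $\mathrm E[\zeta\mid S]=0$ and, by Fatou's lemma, $\sup_s\|\zeta\|_{3,s}<\infty$. Define
$$Gt(s)=\mathrm E[t(R)\zeta(S,R)\mid S=s],\qquad v(t)=\mathrm E\,(t(R)-Tt(S))^2 .$$
Thus $Gt(s)$ is the gradient of $x\mapsto\int t\,dK_{s,x}$ at $0$. It equals $\nabla Tt(s)$ when $K_{s,x}=K_{s+x}$. We exclude the trivial case $G=0$ and set
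$$\eta(t)=\frac{\mathrm E|Gt(S)|^2}{v(t)},\qquad \eta^\star=\sup\{\eta(t):t\in L^2(Q),\ v(t)>0\}. \tag{2}$$

Let $J$ be the supremum over $s$ of the largest eigenvalue of the Fisher matrix $\mathrm E[\zeta\zeta^T\mid S=s]$. The Cauchy–Schwarz inequality gives
$$|Gt(s)|^2\le J\operatorname{Var}(t(R)\mid S=s),\qquad\text{hence}\quad\eta^\star\le J. \tag{3}$$
Both quadratic forms in (2) are continuous on $L^2(Q)$, so bounded functions suffice in the supremum.

### D. Efficacy without normality

A weak sequence **reaches the point** $(a,b)$, with $a>0$ and $b\ge0$, if $P_m\to0$ and
$$\liminf_n\frac{-2\ln P_{fa}}{D_n}\ge a^2,\qquad \liminf_n\frac{-2\ln P_m}{D_n}\ge b^2 .$$
We call $(a+b)^2$ the efficacy of this point.

This extends the criterion of [1], in the spirit of intermediate efficiency [16]. Indeed, take a Pitman–Noether scheme of efficacy $\eta$, with fixed energy $D$ and threshold $a\sqrt D$, where $a<\sqrt\eta$. Its error probabilities tend to $\Phi(-a\sqrt D)$ and $\Phi(-(\sqrt\eta-a)\sqrt D)$, with $\Phi$ the normal distribution function. Letting $D$ grow slowly with $n$ gives a point with $(a+b)^2=\eta$.

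## III. Detection of a weak signal with host rejection

### A. A scheme for a given detection function

Assume (C1), $D_n\to\infty$ and $D_n/n\to0$. Take a bounded $t$ with $\mathrm Et(R)=0$, $v(t)=1$ and $\eta=\eta(t)>0$. Put $\sigma^2=\operatorname{Var}Tt(S)$, so that $\operatorname{Var}t(R)=1+\sigma^2$. Fix $a,\delta>0$ with $(1+\delta)a<\sqrt\eta$.

*Parameters.* Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. We choose an integer $M$ and $\lambda>0$ such that $\ln M=\lambda^2\sigma^2/2$ and
$$\ln\mathrm E\exp\Big(-y\sigma\max_{k\le M}\xi_k\Big)\le-y\lambda(\sigma^2-\delta)+\delta y^2/2\qquad\text{for all }y\ge0. \tag{4}$$
If $\sigma=0$, take $M=\lambda=1$. Otherwise take $M=M_1M_2$ with $M_1\ge\sigma^2/\delta$. The maximum dominates the average of $M_1$ independent maxima of $M_2$ variables. By Gaussian concentration [17, Ch. 5], each of these is sub-Gaussian about its mean with variance factor $1$. The left side of (4) is therefore at most
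$$-y\sigma\,\mathrm E\max_{k\le M_2}\xi_k+\delta y^2/2.$$
As $M_2\to\infty$, this expected maximum is equivalent to $\sqrt{2\ln M}=\lambda\sigma$. So (4) holds for large $M_2$.

Cut the content into $F=\lceil a^2D_n/\lambda^2\rceil$ frames. Cut each frame into $M$ segments $I_1,\dots,I_M$ of $m=\lfloor n/(FM)\rfloor$ samples, ignoring any leftover samples. Note that $m\to\infty$. In each frame define
$$A_k=\frac1{\sqrt m}\sum_{i\in I_k}Tt(S_i),\qquad B_k=\frac1{\sqrt m}\sum_{i\in I_k}t(R_i).$$

*Embedding.* In each frame, mark only the segment $I=I_{k^*}$ with the largest $A_k$, using
$$X_i=\sqrt{\frac{D_n}{F}}\;\frac{Gt(S_i)}{\max\big(m\eta,\ \sum_{j\in I}|Gt(S_j)|^2\big)^{1/2}},\qquad i\in I .$$
Then $\|\mathbf X\|^2\le D_n$ for every host. Since $Gt$ is bounded by (3), $\max_i|X_i|=O(m^{-1/2})=O(\sqrt{D_n/n})$.

*Detection.* Add $\max_kB_k$ over the frames, and declare a mark if the sum exceeds $F\lambda(1+\sigma^2)$.

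*False alarms.* Under $\mathcal H_0$,
$$\mathrm Ee^{\lambda\max_kB_k}\le M\,\mathrm Ee^{\lambda B_1}\to Me^{\lambda^2(1+\sigma^2)/2}.$$
Chernoff's bound gives
$$\frac{\ln P_{fa}}F\le\frac{\lambda^2\sigma^2}2+\frac{\lambda^2(1+\sigma^2)}2-\lambda^2(1+\sigma^2)+o(1)=-\frac{\lambda^2}2+o(1).$$
Hence $\liminf(-2\ln P_{fa})/D_n\ge a^2$.

*Misses.* The frames are also i.i.d. under $\mathcal H_1$. Fix $y>0$. Since $t$ is bounded, (C1) gives, uniformly in the host,
$$\ln\mathrm E[e^{-yB_{k^*}}\mid\mathbf S]=-y\max_kA_k-\frac y{\sqrt m}\sum_{i\in I}X_i^TGt(S_i)+\frac{y^2}{2m}\sum_{i\in I}\operatorname{Var}_{K_{S_i}}(t)+o(1).$$
Apply the law of large numbers in each of the $M$ segments. The two terms containing sums are bounded, and their total tends in probability to $-y\lambda\sqrt\eta/a+y^2/2$.

Moreover, $(A_k)$ converges in law to $(\sigma\xi_k)$. The variables $e^{-y\max_kA_k}\le e^{-yA_1}$ are bounded in $L^2$ by Hoeffding's lemma, so expectations converge. Chernoff's bound, the inequality $\max_kB_k\ge B_{k^*}$ and (4) yield
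$$\frac{\ln P_m}F\le-y\lambda\Big(\frac{\sqrt\eta}a-1-\delta\Big)+\frac{(1+\delta)y^2}2+o(1).$$
Optimizing $y$, we obtain
$$\liminf_n\frac{-2\ln P_m}{D_n}\ge\frac{(\sqrt\eta-(1+\delta)a)^2}{1+\delta}.$$
The host interference $\sigma^2$ has disappeared from both exponents. Since $\delta$ is arbitrary, we have proved the following.

**Proposition 1.** *Assume (C1), $D_n\to\infty$ and $D_n/n\to0$. For bounded $t$ with $v(t)>0$, every point with $(a+b)^2<\eta(t)$ is reached by the scheme above. It satisfies $\|\mathbf X\|^2\le D_n$ and $\max_i|X_i|=O(\sqrt{D_n/n})$. It uses $O(n)$ arithmetic operations and evaluations of $t$, $Tt$ and $Gt$.*

Once $t$ and $\delta$ are fixed, the detector and the direction of the watermark depend on $a$ and $D_n$ only through the target level $e^{-a^2D_n/2}$. As in [1], the detector need not know the amplitude $\theta$.

### B. A bound for all schemes

We replace the attack by an auxiliary one which cancels a fraction $\tau$ of the visible effect of the watermark. This is Haroutunian's change of measure [15]. The auxiliary attack is chosen one sample at a time, conditionally on past outputs and future host samples, which are the variables of the converse in [9].

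A single step is described by the next lemma, proved in Appendix B. We write $\mathrm{KL}$ for relative entropy.

**Lemma 1.** *Assume (C1) and (C2). Fix $\tau\in[0,1]$, $\gamma>0$, $q\in(1,2)$, and put*
$$c=\tfrac12(q-1)\big((1-\tau)^2\eta^\star+\gamma\big).$$
*There are $\varepsilon>0$ and $C<\infty$ with the following property. Let $\mu$ be a finite measure on pairs $(s,x)$ with $|x|\le\varepsilon$, whose first marginal has a density $f\in L^q(P)$. Then there are a Markov kernel $V_{s,x}$ and a function $\chi(s)\ge0$, depending measurably on $\mu$, such that:*

1. *The measure $\int(1-c|x|^2)V_{s,x}\,d\mu$ has a $Q$-density $g$ with $\|g\|_{L^q(Q)}\le\|f\|_{L^q(P)}$.*
2. *We have $\int\chi\,d\mu\le\frac12(\tau^2\eta^\star+\gamma)\int|x|^2d\mu$. For $P$-almost all $s$ and all $|x|\le|x^\circ|\le\varepsilon$,*
$$\mathrm{KL}(V_{s,x}\|K_{s,x^\circ})\le\chi(s)+C|x^\circ-x|^2+\gamma|x^\circ|^2 .$$
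3. *If $\tau=0$, then $V_{s,x}=K_{s,x}$.*

Suppose that a weak sequence reaches $(a,b)$ with $a+b>\sqrt{\eta^\star}$. Put $\tau=b/(a+b)$. Choose $\gamma$ and $q-1$ so small that $c<1$,
$$\frac{q(1+\gamma)\big((1-\tau)^2\eta^\star+\gamma\big)}{1-c}<a^2, \tag{5}$$
and, if $b>0$,
$$(1+\gamma)\Big(\frac{\tau^2\eta^\star+\gamma}{1-c}+2\gamma\Big)<b^2 . \tag{6}$$
We derive a contradiction, first for $b>0$.

*1) Conditioning.* Choose $\varepsilon_n\to0$ such that $\Pr(\max_i|X_i|>\varepsilon_n)\to0$. By Markov's inequality, the event
$$\max_i|X_i|\le\varepsilon_n,\qquad\|\mathbf X\|^2\le(1+\gamma)D_n$$
has probability at least $\pi_0=\gamma/(2+2\gamma)$ for large $n$. Let $\mathbb P$ be the law of $(\mathbf S,R_0,\dots,R_n)$ under $\mathcal H_1$, conditioned on this event. Then $\mathbb P(\mathcal A^c)\le P_m/\pi_0$. The density of $(R_0,\mathbf S)$ with respect to its original law is at most $1/\pi_0$.

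*2) Groups of unit energy.* Let $N=\lceil(1+\gamma)D_n\rceil$. Assign the indices independently and uniformly to $N$ groups. Given $\mathbf X$, the energy $Y_j$ of group $j$ has mean at most $1$ and variance at most $N^{-1}\sum_i|X_i|^4\le\varepsilon_n^2$.

For $i$ in group $j$, put $X_i'=X_i/\max(1,\sqrt{Y_j})$. The squared distance between $\mathbf X$ and $\mathbf X'$ on this group is $(\sqrt{Y_j}-1)_+^2\le(Y_j-1)_+^2$. Its mean is at most the variance of $Y_j$. Some deterministic partition therefore satisfies
$$\mathrm E_{\mathbb P}\|\mathbf X-\mathbf X'\|^2\le N\varepsilon_n^2=o(D_n). \tag{7}$$
Fix it, and renumber the samples so that the groups are intervals. The energy of $\mathbf X'$ in each group is at most $1$.

*3) The auxiliary law.* We define a law $\tilde{\mathbb P}$ by drawing $(R_0,\mathbf S)$ as under $\mathbb P$, and then $R_1,\dots,R_n$ in turn. Put
$$U_i=(R_0,\dots,R_{i-1},S_{i+1},\dots,S_n),\qquad \nu_i=\mathrm{Law}(R_0)\otimes Q^{i}\otimes P^{n-i},$$
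with the original law of the key. The pairs $(U_i,R_i)$ and $(U_{i+1},S_{i+1})$ consist of the same variables, and $\nu_i$ is their reference measure.

Let $W_i$ be the product of $1-c|X'_j|^2$ over the indices $j<i$ in the group of $i$. Since $1-cz\ge(1-c)^z$ on $[0,1]$, all such products within a group lie in $[1-c,1]$.

Suppose that $R_1,\dots,R_{i-1}$ have been drawn. Suppose also that, under the weighted measure $W_i\tilde{\mathbb P}$, the pair $(U_i,S_i)$ has a density $f_i(u,s)\in L^q(\nu_{i-1})$. Let $\mu_u(ds,dx)$ be $f_i(u,s)P(ds)$ times the conditional law of $X_i'$ given $(U_i,S_i)=(u,s)$ under this weighted measure. For almost every $u$, Lemma 1 applies to $\mu_u$ and gives $V^u$ and $\chi^u$. We draw $R_i$ from $V^{U_i}_{S_i,X'_i}$.

By item 1 and Fubini's theorem, the density of $(U_i,R_i)$ under $W_i(1-c|X_i'|^2)\tilde{\mathbb P}$ has $L^q(\nu_i)$ norm at most $\|f_i\|_{L^q(\nu_{i-1})}$. Inside a group, this density is $f_{i+1}$. At the end of a group we drop the weight, which multiplies the density by at most $1/(1-c)$. The induction therefore continues to $i=n$.

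Finally, $\nu_n$ is the law of the detector's input under $\mathcal H_0$. Hölder's inequality gives
$$\tilde{\mathbb P}(\mathcal A)\le\pi_0^{-1}(1-c)^{-N}P_{fa}^{(q-1)/q}. \tag{8}$$

*4) Cost of the change of measure.* By item 2,
$$\tilde{\mathrm E}\,\chi^{U_i}(S_i)\le\frac{\tilde{\mathrm E}[W_i\chi^{U_i}(S_i)]}{1-c}\le\frac{\tau^2\eta^\star+\gamma}{2(1-c)}\,\tilde{\mathrm E}|X_i'|^2 .$$
The law of $\mathbf X$ is the same under $\mathbb P$ and $\tilde{\mathbb P}$. The chain rule, item 2 with $x^\circ=X_i$, and (7) give
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\frac{(1+\gamma)D_n}2\Big(\frac{\tau^2\eta^\star+\gamma}{1-c}+2\gamma\Big)+o(D_n).$$
By data processing,
$$\tilde{\mathbb P}(\mathcal A^c)\ln(\pi_0/P_m)\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\ln2.$$
In view of (6), $\tilde{\mathbb P}(\mathcal A)$ stays bounded away from zero. Then (8) and $-\ln(1-c)\le c/(1-c)$ give
$$-2\ln P_{fa}\le\frac{qN\big((1-\tau)^2\eta^\star+\gamma\big)}{1-c}+O(1).$$
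This contradicts (5).

*5) The case $b=0$.* Here $\tau=0$. Run step 3 with a single group and $\mathbf X'=\mathbf X$. The final weight is at least $(1-c)^{\|\mathbf X\|^2}\ge(1-c)^N$, so (8) still holds. Item 3 gives $\tilde{\mathbb P}=\mathbb P$, whence $\tilde{\mathbb P}(\mathcal A)\to1$. The same contradiction follows.

### C. Synthesis

It remains to identify the best detection functions. The quadratic form $\eta^\star v(t)-\mathrm E|Gt|^2$ is bounded and nonnegative on $L^2(Q)$. It therefore vanishes at $t$ exactly when its associated operator does. This is the case $\eta=\eta^\star$ of
$$\eta\,(t-T^*Tt)=\mathrm E\big[Gt(S)^T\zeta(S,R)\mid R\big]. \tag{9}$$
Together with Sects. III-A and III-B, this proves our main result.

**Proposition 2 (main result).** *Assume (C1) and (C2), and let $a>0$, $b\ge0$.*

1. *If a weak sequence of schemes reaches $(a,b)$, then $(a+b)^2\le\eta^\star$.*
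2. *If $(a+b)^2<\eta^\star$, then the linear-time scheme of Sect. III-A reaches $(a,b)$, for any energies with $D_n\to\infty$ and $D_n/n\to0$.*
3. *A function $t$ with $v(t)>0$ attains the supremum (2) if and only if it solves (9) with $\eta=\eta^\star$.*

*Items 2 and 3 do not need (C2).*

Suppose that $K_{s,x}=K_{s+x}$ and that the host density permits integration by parts. Then (9) reads
$$\eta\,(t-T^*Tt)+T^*\!\left[\frac{\operatorname{div}(p_S\nabla Tt)}{p_S}\right]=0 .$$
Pitman's criterion gives this equation without the term $T^*Tt$, and setting $T$ to the identity in that version gives (1). The new term accounts for the host interference which the embedder can reject.

### D. Comparison with the Pitman optimum

For a detection function of $k$ samples, let $G_it=\mathrm E[t\,\zeta(S_i,R_i)\mid\mathbf S]$. With the best embedding function, its efficiency in the sense of [1, Sect. VI-B] is $\sum_i\mathrm E|G_it|^2/\operatorname{Var}t$. Let $\eta_0$ be the supremum of this ratio over all $k$ and all nonconstant $t\in L^2(Q^k)$. It bounds every scheme of that framework, whatever its block length.

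Apply (2) in coordinate $i$, with the other host samples fixed. Given $\mathbf S$, the variables $R_i$ are independent, so the centred projections of $t$ on them are orthogonal. Hence
$$\sum_i\mathrm E|G_it|^2\le\eta^\star\sum_i\mathrm E\operatorname{Var}\big(\mathrm E[t\mid\mathbf S,R_i]\,\big|\,\mathbf S\big)\le\eta^\star\,\mathrm E\operatorname{Var}(t\mid\mathbf S)\le\eta^\star\operatorname{Var}t .$$

In the other direction, let $t_0$ be a centred function of one sample, with unit variance and $v(t_0)>0$. For an integer $k>1/v(t_0)$, put $t_1=\cos\phi+t_0\sin\phi$ with $\sin^2\phi=1/(kv(t_0))$. Then
$$\mathrm Et_1^2=1,\qquad\mathrm E(Tt_1)^2=1-1/k,\qquad\mathrm E|Gt_1|^2=\eta(t_0)/k .$$
The product $\prod_{i\le k}t_1(R_i)$ has variance at most $1$. Its efficiency is thus at least $\eta(t_0)(1-1/k)^{k-1}\ge\eta(t_0)/e$.

**Proposition 3.** *Under (C1), $\eta^\star/e\le\eta_0\le\eta^\star$.*

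The next section shows that $e$ cannot be replaced by a smaller constant.

## IV. Some solutions

We take $p=1$ and additive noise $Z$, independent of the host and satisfying (C1). Then $J$ is the Fisher information of $Z$, the efficacy available to a detector which knows the host.

### A. Gaussian noise

Let $Z$ have variance $\sigma_z^2$, and let $t$ be the identity clipped at $\pm u$. Then $v(t)\le\sigma_z^2$, and $Gt(s)=\Pr(|s+Z|<u)\to1$ as $u\to\infty$. So $\eta^\star\ge1/\sigma_z^2$ for every host. For Gaussian noise, (3) gives equality.

Suppose that the host is Gaussian too, with variance $\sigma_x^2$. Put $\rho^2=\sigma_x^2/(\sigma_x^2+\sigma_z^2)$. In any dimension, $T$ maps a normalized Hermite polynomial of total degree $j$ to $\rho^j$ times the corresponding polynomial of the host. The gradients of these polynomials are orthogonal, with squared norm $j/\sigma_x^2$. Hence, in agreement with [1, Prop. 3],
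$$\eta_0=\max_{j\ge1}\frac{j\rho^{2j}}{\sigma_x^2}=\eta^\star\max_{j\ge1}\,j\rho^{2(j-1)}(1-\rho^2).$$
The last maximum is attained and is below $1$. It tends to $1/e$ as $\sigma_z/\sigma_x\to0$. The polynomial family of [1] is thus strictly suboptimal in our criterion at every noise level.

### B. The flat host

We model a flat host as uniform on a circle of length $\ell$, with addition modulo $\ell$. Let $\varphi$ be the characteristic function of $Z$. For $\omega\in(2\pi/\ell)\mathbb Z$, the operators $T$ and $G$ multiply $e^{i\omega r}$ by $\varphi(\omega)$ and $i\omega\varphi(\omega)$. Condition (C2) holds by the Riemann–Lebesgue lemma, and
$$\eta^\star=\sup_{\omega\in(2\pi/\ell)\mathbb Z\setminus\{0\}}\psi(\omega),\qquad \psi(\omega)=\frac{\omega^2|\varphi(\omega)|^2}{1-|\varphi(\omega)|^2}.$$
As $\ell\to\infty$, this tends to $\sup_{\omega>0}\psi(\omega)$.

With $\zeta$ the score of $Z$, we have $i\omega\varphi(\omega)=\mathrm E[(e^{i\omega Z}-\varphi(\omega))\zeta(Z)]$. The Cauchy–Schwarz inequality gives $\psi\le J$, an inequality found in [18]. Equality at some $\omega>0$ would confine $e^{i\omega Z}$ to a line, which is impossible because $Z$ has a density.

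At infinity, $\psi$ tends to $0$ by the Riemann–Lebesgue lemma. At zero, it tends to $1/\operatorname{Var}Z$, read as $0$ if the variance is infinite. By the equality case of the Cramér–Rao bound, this limit equals $J$ only for Gaussian $Z$.

**Proposition 4.** *For a flat host and additive noise satisfying (C1), the optimal efficacy tends to $\sup_{\omega>0}\psi(\omega)$ as $\ell\to\infty$. This limit equals $J$ if and only if the noise is Gaussian.*

The table gives three examples in this limit. For each of them $\prod_i\varphi(\omega_i)\le\varphi(\|\boldsymbol\omega\|)$, so $\eta_0$ tends to $\sup_\omega\omega^2\varphi(\omega)^2$.

| Noise | $\varphi(\omega)$ | Pitman optimum $\eta_0$ | Optimum $\eta^\star$ | Known host $J$ |
|---|---|---|---|---|
| Gaussian | $e^{-\omega^2/2}$ | $1/e$ | $1$ | $1$ |
| Laplace | $1/(1+\omega^2)$ | $1/4$ | $1/2$ | $1$ |
| Cauchy | $e^{-\lvert\omega\rvert}$ | $e^{-2}\approx0.135$ | $\approx0.162$ | $1/2$ |

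In the last two rows, revealing the host to the detector gives a loose bound, and the argument of Sect. III-B is needed.

## V. Conditions and limitations

### A. Conditions

By dominated convergence, (C1) holds for additive Gaussian noise and for additive noise with a Lipschitz log-density. The latter class includes the Laplace, logistic, Student and Cauchy laws. The condition survives any further fixed processing of each sample, such as quantization or reduction modulo $\ell$. Indeed, $L$ and $\zeta$ are then replaced by conditional expectations, and $z\mapsto\langle z\rangle^3$ is convex.

Since $\operatorname{Var}t=\operatorname{Var}Tt+v(t)$, condition (C2) follows from any bound $\operatorname{Var}Tt\le C\,v(t)$ for bounded $t$. Here are two cases.

- Suppose that $K_{s,x}=K_{s+x}$ satisfies (C1) on $\mathbb R^p$, and that the host satisfies a Poincaré inequality $\operatorname{Var}u\le C_P\,\mathrm E|\nabla u|^2$. Then (3) gives the bound with $C=C_PJ$. This covers every log-concave host [19].
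- Suppose that $K_s\ge\delta\nu$ for almost all $s$, with $\delta>0$ and $\nu$ a probability law. Then $v(t)\ge\delta\iint(t(r)-Tt(s))^2\nu(dr)P(ds)\ge\delta\operatorname{Var}Tt$. This covers every bounded host under additive noise with a positive continuous density.

### B. Limitations

The results concern exponents. They do not give the optimal power at a fixed false alarm level, and the constant $M$ may be large. The host and attack laws are assumed known. If (C2) fails, we prove achievability but not optimality. The noiseless case is excluded; there, the efficacies in [1] are already unbounded.

The peak constraint cannot be removed. With a constant host and noise density proportional to $e^{-z^4}$, both conditions hold. Yet one sample of amplitude $\sqrt D$ makes both error probabilities decay exponentially in $D^2$.

## VI. Conclusion

Under (C1) and (C2), one Rayleigh quotient gives the limit of weak zero-bit watermarking. The gradient rule of [1] remains the right direction of embedding. The additional gain comes from using the host to choose where to embed, which removes the host's share of the variance of the detection function. No other use of side information improves the exponents.

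## Appendix A. Two tools

### 1. A perturbation with the same effect on the output

**Lemma 2.** *Assume (C1) and (C2). For every bounded $w(s)\in\mathbb R^p$ there is $h(s,r)$ such that*
$$\mathrm E[h\mid S]=0,\quad\mathrm E[h\mid R]=\mathrm E[w^T\zeta\mid R],\quad\mathrm Eh^2\le\eta^\star\mathrm E|w|^2,\quad\mathrm E|h|^3\le C\,\mathrm E|w|^3,$$
*where $C$ depends only on the model.*

*Proof.* The function $u=\mathrm E[w^T\zeta\mid R]$ is centred, and $\|u\|_3\le C\|w\|_3$. The operator $t\mapsto(T^*T)^kt-\mathrm Et$ has norm at most $\rho^{2k}$ on $L^2(Q)$ and at most $2$ on $L^\infty(Q)$. By the Riesz–Thorin theorem, its norm on $L^3(Q)$ is at most $2^{1/3}\rho^{4k/3}$.

Thus $t=\sum_{k\ge0}(T^*T)^ku$ converges, with $\|t\|_3\le C\|w\|_3$ and $t-T^*Tt=u$. Put $h=t(R)-Tt(S)$. Only the second moment remains to be checked:
$$\mathrm Eh^2=\mathrm E[th]=\mathrm E[tu]=\mathrm E[w^TGt]\le(\mathrm E|w|^2)^{1/2}(\eta^\star\mathrm Eh^2)^{1/2}.\qquad\blacksquare$$

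### 2. A convex function

Fix $q\in(1,2)$ and put
$$\Psi(u)=\frac{|1+u|^q-1-qu}{q(q-1)},\qquad u\in\mathbb R .$$
This function is convex, and lies between two positive multiples of $\min(u^2,|u|^q)$. For $0<\lambda<1$, convexity gives
$$\Psi(u+y)\le(1-\lambda)\Psi(u)+\tfrac\lambda2\big(\Psi(2u)+\Psi(2y/\lambda)\big).$$
Hence, for every $\delta>0$,
$$\Psi(u+y)\le(1+\delta)\Psi(u)+C_\delta\Psi(y). \tag{10}$$
Taylor's formula for $|y|\le1/4$, and the growth of $\Psi$ for larger $|y|$, give
$$\Psi(u+y)\le\Psi(u)+\Psi'(u)y+\tfrac12(1+u)^{q-2}y^2+C|y|^3\qquad(|u|\le\tfrac12). \tag{11}$$

We also need a strong data processing inequality of a familiar kind; see [20] for the general theory.

**Lemma 3.** *Assume (C2), and let $\kappa=(q-1)(1-\rho^2)$. For every probability density $f\in L^q(P)$,*
$$\mathrm E\Psi(T^*f-1)\le(1-\kappa)\,\mathrm E\Psi(f-1).$$

*Proof.* For $y,z\ge0$,
$$y^q-z^q-qz^{q-1}(y-z)\ge(q-1)(y^{q/2}-z^{q/2})^2 .$$
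Indeed, by homogeneity this reduces to $(2-q)y^q+2(q-1)y^{q/2}\ge qy$, a weighted arithmetic–geometric mean inequality.

Take $y=f(S)$ and $z=T^*f(R)$, and integrate. The linear term vanishes. Since $T^*$ has norm at most $\rho$ on centred functions,
$$\mathrm Ef^q-\mathrm E(T^*f)^q\ge(q-1)\,\mathrm E\operatorname{Var}(f^{q/2}\mid R)\ge\kappa\operatorname{Var}f^{q/2}\ge\kappa(\mathrm Ef^q-1).$$
The last step uses $\mathrm Ef^{q/2}\le1$. Rearranging proves the claim. $\blacksquare$

## Appendix B. Proof of Lemma 1

Constants are independent of $\mu$ and $\varepsilon$. Terms $o(1)$ vanish as $\varepsilon\to0$, uniformly in $\mu$, $s$ and $x$. We first treat a probability law $\mu$ without the weight $1-c|x|^2$, and insert the weight at the end. A bar denotes the $\mu$-average over $x$ given $s$.

### 1. The kernel

Put
$$\mathcal C=\{s:|f(s)-1|\le\varepsilon^{1/4}\},\qquad\mathcal E=\int1_{\mathcal C}|x|^2d\mu,\qquad\Delta=\mathrm E\Psi(f-1).$$
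The lower bound on $\Psi$ gives $P(\mathcal C^c)\le C\varepsilon^{-1/2}\Delta$. Apply Lemma 2 to $w=1_{\mathcal C}f\bar x$. Since $|w|\le2\varepsilon$ and $\mathrm E|w|^2\le(1+o(1))\mathcal E$,
$$\mathrm Eh^2\le(\eta^\star+o(1))\mathcal E,\qquad\mathrm E|h|^3\le C\varepsilon\mathcal E. \tag{12}$$
Define
$$\hat h=h\,1_{\mathcal C}(s)1_{\{|h|\le1/4\}},\qquad k_{s,x}=\hat h(s,\cdot)-\int\hat h(s,\cdot)\,dK_{s,x},\qquad V_{s,x}=(1-\tau k_{s,x})K_{s,x}.$$
Since $|k_{s,x}|\le1/2$, this is a Markov kernel, and item 3 holds. The construction uses only integrals against kernels, truncations and a convergent series, so it is measurable in $\mu$.

Write the $K_s$-density of $V_{s,x}$ as
$$\Lambda_{s,x}=L_{s,x}(1-\tau k_{s,x})=1+x^T\zeta-\tau1_{\mathcal C}h+\mathrm{rem}_{s,x}.$$
Explicitly, omitting the indices,
$$\mathrm{rem}=(L-1-x^T\zeta)+\tau(1_{\mathcal C}h-\hat h)-\tau(L-1)\hat h+\tau L\int\hat h\,dK_{s,x}.$$
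Pointwise, $(1_{\mathcal C}h-\hat h)^2\le4\cdot1_{\mathcal C}|h|^3$ and $(L-1)^2\hat h^2\le|L-1|^3+|\hat h|^3$. Also $\|L\|_{2,s}\le2$. Because $\mathrm E[h\mid S]=0$,
$$\int\hat h\,dK_{s,x}=\int\big(\hat h-1_{\mathcal C}h+(L-1)\hat h\big)\,dK_s .$$
With (C1), these facts give, for almost all $s$,
$$\|\mathrm{rem}_{s,x}\|_{2,s}^2\le o(1)|x|^2+C\,1_{\mathcal C}\|h\|_{3,s}^3 . \tag{13}$$

### 2. The relative entropy

For $y,z>0$,
$$y\ln\frac yz-y+z\le\frac{(y-z)^2}{2\min(y,z)}\le\frac{(y-z)^2}2+\frac{(\langle y\rangle+\langle z\rangle)^3}2 .$$
Take $y=\Lambda_{s,x}$ and $z=L_{s,x^\circ}$, and integrate against $K_s$. The left side becomes $\mathrm{KL}(V_{s,x}\|K_{s,x^\circ})$.

We have $\langle\Lambda_{s,x}\rangle\le2\langle L_{s,x}\rangle+2|k_{s,x}|$ and $\|k_{s,x}\|_{3,s}\le3\|\hat h\|_{3,s}$. So the cubic term contributes at most $C(|x^\circ|^3+1_{\mathcal C}\|h\|_{3,s}^3)$. For the quadratic term, write
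$$\Lambda_{s,x}-L_{s,x^\circ}=-\tau1_{\mathcal C}h+(x-x^\circ)^T\zeta+\mathrm{rem}_{s,x}-(L_{s,x^\circ}-1-x^{\circ T}\zeta).$$
For any fixed $\delta>0$, (13) and (C1) now give
$$\mathrm{KL}(V_{s,x}\|K_{s,x^\circ})\le\chi(s)+C_\delta|x^\circ-x|^2+o(1)|x^\circ|^2,$$
where
$$\chi(s)=1_{\mathcal C}(s)\Big(\tfrac12(1+\delta)\tau^2\|h\|_{2,s}^2+C_\delta\|h\|_{3,s}^3\Big).$$
Choose $\delta$ small, and then $\varepsilon$ small. The pointwise bound of item 2 follows. Since $f=1+o(1)$ on $\mathcal C$, (12) also gives
$$\int\chi\,d\mu\le\tfrac12\big(\tau^2\eta^\star+\tfrac\gamma2\big)\int|x|^2d\mu. \tag{14}$$

### 3. The output density

The $Q$-density of $\int V_{s,x}\,d\mu$ is $g=\mathrm E[f\bar\Lambda\mid R]$. By Lemma 2, we may replace $w^T\zeta$ by $h$ inside this conditional expectation. Thus
$$g-1=\mathrm E[f-1+H+\Xi\mid R],\qquad H=(1-\tau)1_{\mathcal C}h,$$
$$\Xi=1_{\mathcal C^c}h+\tau1_{\mathcal C}(1-f)h+1_{\mathcal C}f\,\overline{\mathrm{rem}}+1_{\mathcal C^c}f(\bar L-1).$$
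We bound the mean of $\Psi$ at each of the four terms of $\Xi$.

- For the first, Hölder's inequality gives $C(\mathrm E|h|^3)^{2/3}P(\mathcal C^c)^{1/3}\le C\varepsilon^{1/2}(\mathcal E+\Delta)$.
- The second and third give $o(1)\mathcal E$, by (12) and (13).
- For the fourth, use $\|\bar L-1\|_{2,s}\le C\varepsilon$. The region $f\le2$ contributes at most $C\varepsilon^2P(\mathcal C^c)\le C\varepsilon^{3/2}\Delta$. The region $f>2$ contributes at most $C\varepsilon^q\,\mathrm E[f^q1_{\{f>2\}}]\le C\varepsilon^q\Delta$.

By (10),
$$\mathrm E\Psi(\Xi)\le o(1)(\mathcal E+\Delta). \tag{15}$$

Next put $\Gamma=\mathrm E\Psi(\mathrm E[f-1+H\mid R])$. We bound it in two ways. The function $H$ vanishes outside $\mathcal C$, and $\mathrm E[H\mid S]=0$. So Jensen's inequality, (11) and (12) give
$$\Gamma\le\mathrm E\Psi(f-1+H)\le\Delta+\big(\tfrac12(1-\tau)^2\eta^\star+o(1)\big)\mathcal E .$$
On the other hand, (10) with $\delta=\kappa/2$, Lemma 3 and (12) give
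$$\Gamma\le(1-\kappa/2)\Delta+C\mathcal E .$$
Average these two bounds with weights $1-\lambda$ and $\lambda$. Then restore $\Xi$, using (10) with $\delta=\lambda\kappa/4$, Jensen's inequality and (15). For fixed $\lambda\in(0,1)$ we obtain
$$\mathrm E\Psi(g-1)\le\big(1-\tfrac{\lambda\kappa}4+o(1)\big)\Delta+\big(\tfrac12(1-\tau)^2\eta^\star+C\lambda+o(1)\big)\mathcal E,$$
with $C$ independent of $\lambda$.

Choose $\lambda$ small, and then $\varepsilon$ small. The coefficient of $\Delta$ is then at most $1$. Moreover, $\mathrm Ef=\mathrm Eg=1$ and $\mathcal E\le(1+o(1))\int f^{q-1}|x|^2d\mu$. Multiplying by $q(q-1)$ gives
$$\mathrm Eg^q\le\int f^{q-1}(1+qc|x|^2)\,d\mu. \tag{16}$$

### 4. The weight

By homogeneity, (14) and (16) extend to finite measures. Given the measure $\mu$ of Lemma 1, apply the construction to $(1-c|x|^2)\mu$. With $z(s)=\overline{|x|^2}$, the first marginal of this measure has density $f(1-cz)$. So (16) gives
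$$\mathrm Eg^q\le\mathrm E\big[f^q(1-cz)^{q-1}(1+(q-1)cz)\big]\le\mathrm Ef^q,$$
where the last step uses $1+u\le e^u$ twice. This is item 1. Since $1-c\varepsilon^2\le1-c|x|^2\le1$, (14) gives the integral bound of item 2 for small $\varepsilon$. $\blacksquare$
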